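# When can a diluted group test be calibrated from individual readings?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The sensitivity and specificity of a test on pooled specimens are often predicted from noisy readings of $n$ individual specimens of known status. Delaigle & Hall (2015) showed that this deconvolution problem can be solved at the root-$n$ rate when a reading is the concentration plus an error, even a normal one. We show that, for very smooth errors, this property characterizes linear assays. Let a reading be a known, continuous, strictly increasing function $g$ of a concentration in a compact interval, plus an error of known distribution that has a finite mean and a characteristic function decaying faster than exponentially. If $g$ is not affine then, for almost every cutoff, no estimator of specificity, sensitivity, prevalence or conditional prevalence converges uniformly at any polynomial rate in $n$, however many binary group results are available. For normal errors at most one cutoff is exceptional. In contrast, ordinary smooth errors of order greater than $1/2$ permit root-$n$ calibration for every smooth $g$ with positive derivative. For logarithmic assays with unrestricted positive concentrations and $N(0,\sigma^2)$ errors, $\sigma\le1$, we find the minimax risk up to powers of $\log n$. It is $n^{-1/2}$ while $\log n\le\pi^2/\sigma^2$, and $\exp\{\pi^2/(2\sigma^2)-\pi(\log n)^{1/2}/\sigma\}$ thereafter.

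*Some key words:* Biomarker; deconvolution; dilution effect; entire function; group testing; minimax rate; sensitivity; specificity.

## 1. INTRODUCTION

Pooling dilutes a positive specimen, so the error rates of a group test depend on the composition of the group. They have to be known before group results can be converted into an estimate of the prevalence, or of the conditional prevalence $m(x)=\mathrm{pr}(\widetilde Y=1\mid X=x)$. A common approach is to predict them from individual biomarker readings (Wein & Zenios, 1996; McMahan et al., 2013). We call this calibration. For methods that instead estimate a model of dilution from the main study, see Warasi et al. (2017), Mokalled et al. (2021) and Yang & Hong (2026).

Individual readings are noisy, and with normal errors the biomarker distribution can typically be recovered only at logarithmic rates (Carroll & Hall, 1988; Fan, 1991). Delaigle & Hall (2015) found that calibration escapes this penalty, because the pooled reading is itself noisy. Their result, like the related one of Carroll et al. (2009) on prediction, concerns readings that are linear in the latent variable. However, specimens mix on the scale of concentration, whereas instruments often report on another scale. Optical densities saturate, and cycle thresholds in the polymerase chain reaction are modelled as affine in log concentration, with normal errors (Ghosh et al., 2021). This raises the question of whether fast calibration is a property of pooling or of linearity.

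The answer depends on the error distribution. For ordinary smooth errors, root-$n$ calibration extends to all smooth response curves with positive derivative (Theorem 1). For errors whose characteristic function decays faster than exponentially, any nonlinearity rules out every polynomial rate, at almost all cutoffs (Theorem 2). For the logarithmic assay we locate the sample size at which the parametric rate breaks down (Theorem 3).

Several of our tools are known. We use the minimum distance method (Wolfowitz, 1957) and Hellinger moduli of continuity (Donoho & Liu, 1991). Polyanskiy & Wu (2021) combine such moduli with complex analysis to locate changes of rate. Linear functionals in deconvolution were studied by Hall & Lahiri (2008) and Butucea & Comte (2009). Stefanski (1989) related unbiased estimation under normal errors to entire functions. Lower bounds from moment matching and polynomial approximation go back to Lepski et al. (1999) and Cai & Low (2011), and a recent preprint (arXiv:2612.26386) treats averages of certain entire functions in this way.

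Such arguments reduce our problem to deciding when the probability of a negative result is an entire function of the members' noiseless readings. The new step in Theorem 2 is to show, by iterating the operation of pooling in the complex plane, that this essentially forces linearity.

## 2. MODEL AND ESTIMATORS

### 2·1. *Model and data*

There are $J$ groups of a fixed size $\nu\ge2$. Individual $i$ in group $j$ has covariate $X_{ij}$, unobserved status $\widetilde Y_{ij}\in\{0,1\}$ and unobserved concentration $B_{ij}$ in an interval $\mathcal I$. These triples are independent and identically distributed. Given the status, the concentration is independent of the covariate, with unknown distribution $F_-$ for negatives and $F_+$ for positives. We observe the covariates and the results
$$
Y_j^*=1\{g(\bar B_j)+U_j>t\},\qquad \bar B_j=\nu^{-1}\sum_{i=1}^\nu B_{ij}.
$$
We also observe two independent training samples,
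$$
W_i^\pm=g(B_i^\pm)+U_i^\pm,\qquad B_i^\pm\sim F_\pm\qquad(i=1,\ldots,n).
$$
The cutoff $t$ and the continuous, strictly increasing response curve $g$ are known. The errors are independent of each other and of everything else, with known density $f_U$, distribution function $F_U$ and characteristic function $\phi_U$. The model of Delaigle & Hall (2015) has $g(b)=b$.

For distributions $F_1,\ldots,F_\nu$ on $\mathcal I$, put
$$
\Lambda(F_1,\ldots,F_\nu)=\int F_U\{t-g(\bar b)\}\,dF_1(b_1)\cdots dF_\nu(b_\nu).
$$
A group with $k$ positive members tests positive with probability $s_k=1-\Lambda(F_+,\ldots,F_+,F_-,\ldots,F_-)$, where $F_+$ appears $k$ times. The specificity is $\mathrm{Sp}=1-s_0$ and the sensitivities are $\mathrm{Se}^{(k)}=s_k$ $(k\ge1)$. We write $p=1-q=E\{m(X)\}$ for the prevalence.

### 2·2. *Estimating* Sp *and* Se

Suppose that one member of a group is drawn from $F$ and the others have mean concentration $y$. The group tests negative with probability
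$$
\ell_F(y)=\int h_y(b)\,dF(b),\qquad h_y(b)=F_U\Big[t-g\Big\{\frac{b+(\nu-1)y}{\nu}\Big\}\Big].
$$
This curve is linear in $F$. Let $\hat\ell$ be an estimator of it computed from $n$ readings, and put
$$
e_n=\sup_F E\|\hat\ell-\ell_F\|_\infty .
$$
Explicit choices of $\hat\ell$ are given in the proofs.

For each training sample, choose a probability distribution $\hat F$ for which $\|\ell_{\hat F}-\hat\ell\|_\infty$ is within $n^{-1}$ of its infimum. The choice can be made measurably from a countable dense set. Substituting $\hat F_\pm$ into $\Lambda$ gives estimators $\hat s_k$. The $\hat F_\pm$ need not be accurate estimators of $F_\pm$; what matters is that they are probability distributions.

### 2·3. *Estimating $q$ and $m$*

Let $\Pi(p)=\sum_k\binom\nu k p^k(1-p)^{\nu-k}s_k=E(Y_j^*)$, with derivative $\dot\Pi$. Equation (7) of Delaigle & Hall (2015) can be written as
$$
E(Y_j^*\mid X_{1j}=x)=\Pi(p)+\{m(x)-p\}\,\dot\Pi(p)/\nu. \tag{1}
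$$
Define $\hat\Pi$ using the $\hat s_k$, let $\bar Y$ be the mean of the $Y_j^*$, and let $\kappa$ be the constant in (A1) below. Take $\hat p=1-\hat q$ to minimise $|\hat\Pi(p)-\bar Y|$ over $[\kappa,1-\kappa]$. To estimate $m$ at a point $x_*$, solve (1) after replacing its left side by a local polynomial estimator truncated to $[0,1]$, $p$ by $\hat p$, $\Pi(p)$ by $\bar Y$, and $\dot\Pi(p)$ by the larger of $\nu\kappa^\nu$ and the derivative of $\hat\Pi$ at $\hat p$.

## 3. THEORETICAL PROPERTIES

### 3·1. *Minimax risk*

Let $H(b)=\mathrm{pr}\{g(b)+U>t\}$. Fix $\kappa\in(0,1/4]$ with $2\kappa<\sup_{\mathcal I}H-\inf_{\mathcal I}H$. The parameter class consists of all $(F_-,F_+,m)$ satisfying the following conditions:

(A1) $F_+$ is stochastically at least as large as $F_-$, $s_\nu-s_0\ge\kappa$, and $\kappa\le q\le1-\kappa$;

(A2) $m$ lies in a fixed Hölder ball of order $r>0$ that contains the constants in $[0,1]$, and $X$ has a fixed density bounded away from zero and infinity near $x_*$.

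Let $\tau$ be any one of $\mathrm{Sp}$, $\mathrm{Se}^{(1)},\ldots,\mathrm{Se}^{(\nu)}$, $q$ and $m(x_*)$. Define
$$
R_n=\inf_J\ \inf_{\hat\tau}\ \sup_{(F_-,F_+,m)}E|\hat\tau-\tau| .
$$
This is the error that remains however many groups are tested. All results below hold for each choice of $\tau$.

Write $\mathcal H^2(G,\tilde G)=\int(\surd{dP}-\surd{d\tilde P})^2$, where $P$ and $\tilde P$ are the distributions of a reading when $B\sim G$ and $B\sim\tilde G$. Put
$$
\Omega_n=\sup\{\|\ell_G-\ell_{\tilde G}\|_\infty:\ \mathcal H^2(G,\tilde G)\le n^{-1}\}.
$$

**PROPOSITION 1.** *There are constants $c,C>0$, depending only on $\nu$ and $\kappa$, such that*
$$
c\,\Omega_n\le R_n\le C(e_n+n^{-1}).
$$
*The estimators of Section 2 attain the upper bound, with an additional term $O(J^{-1/2})$ for $q$ and $O(J^{-r/(2r+1)})$ for $m(x_*)$.*

### 3·2. *Assays that can be calibrated*

We use the two classes of errors considered by Delaigle & Hall (2015), without their conditions on the derivatives of $\phi_U$. For positive constants $d_0,d_1,d_2,\beta$, real $\beta_0,\beta_1$ and all $\xi$, ordinary smooth and supersmooth errors satisfy, respectively,
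$$
d_0(1+|\xi|)^{-\beta}\le|\phi_U(\xi)|\le d_1(1+|\xi|)^{-\beta}, \tag{2}
$$
$$
d_0(1+|\xi|)^{\beta_0}e^{-d_2|\xi|^\beta}\le|\phi_U(\xi)|\le d_1(1+|\xi|)^{\beta_1}e^{-d_2|\xi|^\beta}. \tag{3}
$$
We call $g$ smooth, or analytic, if it is infinitely differentiable, or real analytic, with $g'>0$ on an open interval containing $\mathcal I$.

**THEOREM 1.** *Let $\mathcal I$ be compact.*

(i) *If (2) holds with $\beta>1/2$ and $g$ is smooth, then $R_n=O(n^{-1/2})$.*

(ii) *If (3) holds, $E|U|<\infty$ and $g$ is affine, then $R_n=O(n^{-1/2})$.*

(iii) *If (3) holds with $\beta\le1$ and $g$ is analytic, then $R_n=O(n^{-c})$ for some $c>0$.*

(iv) *If $U$ is normal and $g$ is analytic, then $R_n=O(n^{-c/\log\log n})$ for some $c>0$.*

No smoothness of $F_\pm$ is needed.

### 3·3. *Nonlinear assays with very smooth errors*

The next theorem is our main result. It assumes no differentiability of $g$.

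**THEOREM 2.** *Let $\mathcal I$ be compact, and let $g$ be continuous, strictly increasing and not affine on $\mathcal I$.*

(i) *Suppose that $E|U|<\infty$ and that $\phi_U(\xi)=O(e^{-a|\xi|})$ for every $a>0$. Then, for Lebesgue almost every cutoff $t$,*
$$
\limsup_{n\to\infty}n^\epsilon R_n=\infty\quad\text{for every }\epsilon>0 .
$$

(ii) *Suppose that $U$ is normal. Then, for every cutoff with at most one exception, there is $C>0$ such that $R_n\ge n^{-C/\log\log n}$ for infinitely many $n$.*

Together with Theorem 1(ii), this gives a characterization for the supersmooth errors treated by Delaigle & Hall (2015).

**COROLLARY 1.** *Let $\mathcal I$ be compact, and assume (3) with $\beta>1$ and $E|U|<\infty$. For almost every cutoff, the following are equivalent: $g$ is affine; $R_n=O(n^{-1/2})$; $R_n=O(n^{-\epsilon})$ for some $\epsilon>0$.*

Theorem 1(iii) shows that Theorem 2(i) fails at $\beta=1$. Theorem 1(iv) shows that the order of the exponent in Theorem 2(ii) cannot be improved.

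*Remark 1.* The exceptional cutoff can occur. Let $U\sim N(0,1)$, with distribution function $\Phi$, let $\mathcal I\subset(0,1)$ and take $g(b)=t+\Phi^{-1}(b)$. Then $h_y(b)=1-\{b+(\nu-1)y\}/\nu$, and $1(W>t)$ is unbiased for $B$. Hence $R_n=O(n^{-1/2})$ at this cutoff.

*Remark 2.* The obstruction is not caused by irregular biomarker distributions. If $g$ is smooth, Theorem 2 remains true when $F_\pm$ must have densities with a fixed number of derivatives bounded by a sufficiently large constant; see Appendix A·3.

### 3·4. *Logarithmic assays*

For the logarithmic assay the rate can be determined for all $n$, uniformly in the error variance. Define
$$
r_n(\sigma)=n^{-1/2}\exp\Big[\tfrac12\big\{(\log n)^{1/2}-\pi/\sigma\big\}_+^2\Big].
$$

**THEOREM 3.** *Let $\mathcal I=(0,\infty)$, $g(b)=\log b$ and $U\sim N(0,\sigma^2)$. There are $c,C>0$, depending only on $\nu$ and $\kappa$, such that for all $t$, all $\sigma\in(0,1]$ and all $n\ge16$,*
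$$
c\,(\log n)^{-5}\,r_n(\sigma)\le R_n\le C\,(\log\log n)\,r_n(\sigma).
$$

For fixed $\sigma$, therefore, $\log R_n\sim-\pi(\log n)^{1/2}/\sigma$. The constant $\pi$ is the distance from the real axis to the singularities of $\log(e^x+s)$, $s>0$, the function that describes pooling on the logarithmic scale.

For precise instruments the theorem is reassuring. An error of half an amplification cycle corresponds to $\sigma\approx0{\cdot}35$, and then $r_n(\sigma)=n^{-1/2}$ for all $n$ up to $10^{34}$. When $\sigma=1$ the transition occurs near $n=2\times10^4$.

### 3·5. *Scope of the results*

The lower bounds in Theorem 2 hold along a subsequence of sample sizes, and the bounds in Theorem 3 differ by logarithmic factors. All the lower bounds concern binary group results and individually read training specimens. They do not apply if the continuous readings of the groups are retained, or if training specimens can themselves be pooled and tested. The last option gives root-$n$ estimators of every $s_k$ by simple counting, so under the conditions of Theorem 2 it cannot be replaced by any analysis of individual readings.

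## APPENDIX: PROOFS

Constants $c,C>0$ may change from line to line. We write $\hat k(\xi)=\int e^{-i\xi x}k(x)\,dx$ for the Fourier transform of a nonrandom function $k$, and $\hat\phi_W$ for the empirical characteristic function of a training sample.

### A·1. *Proof of Proposition 1*

*Upper bound.* The choice of $\hat F$ gives $\|\ell_{\hat F}-\ell_F\|_\infty\le2\|\hat\ell-\ell_F\|_\infty+n^{-1}$. The function $\Lambda$ is symmetric, and
$$
\Lambda(F_1,\ldots,F_\nu)=E\,\ell_{F_1}\{(B_2+\cdots+B_\nu)/(\nu-1)\},\qquad B_i\sim F_i .
$$
Replacing its arguments one at a time yields
$$
\delta:=\max_k|\hat s_k-s_k|\le\nu\max_\pm\|\ell_{\hat F_\pm}-\ell_{F_\pm}\|_\infty .
$$

By (A1) the $s_k$ are nondecreasing and $s_\nu-s_0\ge\kappa$. Since $\dot\Pi(p)=\nu\sum_k\binom{\nu-1}{k}p^k(1-p)^{\nu-1-k}(s_{k+1}-s_k)$,
$$
\nu\kappa\min(p,1-p)^{\nu-1}\le\dot\Pi(p)\le\nu. \tag{4}
$$
The definition of $\hat p$ gives $|\Pi(\hat p)-\Pi(p)|\le2\delta+2|\bar Y-\Pi(p)|$, and (4) then gives the bound for $q$. The left side of (1) is Hölder of order $r$ and is estimated at the usual rate $J^{-r/(2r+1)}$ (Stone, 1980). The estimator of $m(x_*)$ is a Lipschitz function of its ingredients, because its denominator is bounded below. This gives the last bound.

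*Lower bound.* Choose $G,\tilde G,y$ with $\mathcal H^2(G,\tilde G)\le n^{-1}$ and $|\ell_G(y)-\ell_{\tilde G}(y)|\ge\Omega_n/2$. Choose $b_-<b_+$ with $H(b_+)-H(b_-)>2\kappa$, and put $\lambda=4^{-\nu}\kappa$. Writing $\delta_b$ for the unit mass at $b$, define
$$
F_\pm=(1-u-v)\delta_{b_\pm}+uG+v\delta_y\qquad(u,v\ge0,\ u+v\le\lambda).
$$
Define $\tilde F_\pm$ in the same way from $\tilde G$, with corresponding $\tilde s_k$ and $\tilde\Pi$. Both pairs are stochastically ordered. Each $s_k$ and $\tilde s_k$ is within $\nu\lambda$ of its value at $u=v=0$, so both pairs satisfy $s_\nu-s_0\ge\kappa$.

Let $D(u,v)$ be either $s_k-\tilde s_k$ or $\Pi(1/2)-\tilde\Pi(1/2)$. It is a polynomial of degree at most $\nu$, and so is defined for all $(u,v)$. On the line $v=1-u$ we have $F_-=F_+=uG+(1-u)\delta_y$. Hence
$$
\frac{d}{du}D(u,1-u)\Big|_{u=0}=-\nu\{\ell_G(y)-\ell_{\tilde G}(y)\}.
$$
By scaling and equivalence of norms on polynomials of degree at most $\nu$, some admissible $(u,v)$ satisfies
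$$
|D(u,v)|\ge c_\nu\lambda^\nu\,\Omega_n. \tag{5}
$$

Fix such a point. We have $|\Pi(1/2)-\tilde\Pi(1/2)|\le\nu\lambda$. By (4), there is therefore $\tilde p\in[1/4,3/4]$ with $\tilde\Pi(\tilde p)=\Pi(1/2)$, and
$$
|\tilde p-1/2|\ge|\Pi(1/2)-\tilde\Pi(1/2)|/\nu .
$$
Take $m\equiv1/2$ with $F_\pm$, and $m\equiv\tilde p$ with $\tilde F_\pm$. The main data have the same distribution at these two parameter points, for every $J$.

By convexity, $\mathcal H^2(F_\pm,\tilde F_\pm)\le n^{-1}$. The Hellinger affinity between the two distributions of all the data is thus at least $\{1-1/(2n)\}^{2n}\ge1/4$. With the appropriate choice of $D$, the two values of $\tau$ differ by at least $c\,\Omega_n$. Le Cam's two-point inequality completes the proof. ∎

### A·2. *Proof of Theorem 1*

In this section and the next, concentrations are expressed on the scale of the readings. Put $\mathcal X=g(\mathcal I)$, $f=g^{-1}$, and
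$$
M(x_1,\ldots,x_\nu)=g\Big\{\nu^{-1}\sum_{i=1}^\nu f(x_i)\Big\},\qquad\gamma_y(x)=M(x,y,\ldots,y).
$$
Then $h_y(x)=F_U\{t-\gamma_y(x)\}$ for $x,y\in\mathcal X$. It suffices to bound $e_n$.

(i) Let $\chi$ be a smooth cutoff, equal to one on $\mathcal X$ and supported in a small neighbourhood of it, and put $k_y=\chi h_y$. By (2), $f_U\in L^2$, and $F_U$ belongs locally to the Sobolev space $W^{s,2}$ for every $s<\beta+1/2$. These spaces are locally invariant under smooth diffeomorphisms, so the $k_y$ are bounded in $W^{\beta+3/8,2}$.

Since $f_U\in L^2$, the function $F_U$ is Hölder of order $1/2$, and $\|k_y-k_{y'}\|_2\le C|y-y'|^{1/2}$. By interpolation, $y\mapsto k_y$ is Hölder continuous into $W^{\beta+1/4,2}$.

Define $\psi_y$ by $\hat\psi_y=\hat k_y/\phi_U$. Then $E\psi_y(x+U)=h_y(x)$ on $\mathcal X$. Moreover, $y\mapsto\psi_y$ is bounded and Hölder continuous into $W^{1/4,2}\subset L^4$. As $E\psi(x+U)^2\le\|f_U\|_2\|\psi\|_4^2$, there is $\alpha>0$ such that, uniformly in $F$,
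$$
E\psi_y(W)^2\le C,\qquad E\{\psi_y(W)-\psi_{y'}(W)\}^2\le C|y-y'|^\alpha .
$$

Consider the dyadic grids of $2^j$ points in $\mathcal X$, for $0\le j\le\lceil\log_2n\rceil$. At level $j\ge1$, estimate the increment of $\ell_F$ between each point and its parent by the median of $j+2$ block means of the corresponding increment of $\psi_y(W)$. At level zero do the same with $\psi_y(W)$ itself.

Each block mean has variance at most $v_j=C(j+2)2^{-\alpha j}/n$. By Chebyshev's inequality and a union bound, the largest error at level $j$ exceeds $zv_j^{1/2}$ with probability at most $2^j(2/z)^{j+2}\le(4/z)^2$, for $z\ge4$. Its expectation is therefore at most $8v_j^{1/2}$. Summing increments defines $\hat\ell$ on the finest grid. Extending it as a step function adds an error $O(n^{-1/2})$. Thus $e_n\le8\sum_jv_j^{1/2}+O(n^{-1/2})=O(n^{-1/2})$.

(ii) We may take $g(b)=b$. Then $\ell_F(y)$ is the distribution function of $B+\nu U$ at $z_y=\nu t-(\nu-1)y$. Following the inversion formula, put
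$$
\hat\ell(y)=\frac12-\frac1\pi\int_0^\infty\mathrm{Im}\Big\{e^{-i\xi z_y}\frac{\phi_U(\nu\xi)}{\phi_U(\xi)}\hat\phi_W(\xi)\Big\}\frac{d\xi}{\xi}.
$$
Since $E|W|\le C$, we have
$$
E|\hat\phi_W(\xi)-\phi_W(\xi)|\le\{(1-|\phi_W(\xi)|^2)/n\}^{1/2}\le Cn^{-1/2}\min(1,\xi^{1/2}).
$$
By (3), $\phi_U(\nu\xi)/\phi_U(\xi)$ is bounded and integrable. Hence $e_n=O(n^{-1/2})$.

(iii) By (3), $|F_U^{(k)}|\le C^{k+1}(k!)^{1/\beta}$. Such bounds are preserved by composition with analytic maps, so they hold for $h_y$ on a fixed neighbourhood of $\mathcal X$, uniformly in $y$. There are cutoffs $\chi_k$, supported in this neighbourhood and equal to one on $\mathcal X$, with $|\chi_k^{(j)}|\le C(Ck)^j$ for $j\le k$ (Hörmander, 1990, Theorem 1.4.2). Integration by parts gives
$$
|\widehat{\chi_kh_y}(\xi)|\le C\min\{1,(C_1k^{1/\beta}/|\xi|)^k\}.
$$
With $T=eC_1k^{1/\beta}$, take
$$
\hat\ell(y)=\frac1{2\pi}\int_{-T}^T\widehat{\chi_kh_y}(\xi)\,\frac{\hat\phi_W(\xi)}{\phi_U(\xi)}\,d\xi .
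$$
Then $e_n\le CTe^{-k}+Cn^{-1/2}e^{C_2k}$. Choose $k=\lceil(\log n)/(4C_2)\rceil$.

(iv) Expand $h_y$ in the Chebyshev polynomials $P_k$ of $\mathcal X$. By analyticity, its coefficients are bounded by $Ce^{-ck}$, uniformly in $y$. We may assume $E(U)=0$. If $U'$ is an independent copy of $U$, then $E\{P_k(W+iU')\mid W\}$ is unbiased for $\int P_k\,dF$, with second moment at most $(Ck)^k$ for $k\ge1$. Truncation at degree $d$ gives $e_n\le Ce^{-cd}+n^{-1/2}(Cd)^{d/2}$. Choose $d=\lfloor\log n/(2\log\log n)\rfloor$. ∎

### A·3. *Proof of Theorem 2*

By Fourier inversion, $f_U$ and $F_U$ extend to entire functions that are bounded on every horizontal strip. In particular, $F_U$ is strictly increasing on the real line.

Let $E_d(h)$ be the error of best uniform approximation to $h$ on $\mathcal X$ by polynomials of degree at most $d$. Define
$$
\mathcal E_d(t)=\sup_{y\in\mathcal X}E_d[F_U\{t-\gamma_y(\cdot)\}],\qquad\mathcal T=\{t:\ \mathcal E_d(t)^{1/d}\to0\}.
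$$
Each $\mathcal E_d$ is continuous, so $\mathcal T$ is a Borel set.

**LEMMA 1.** *If $\mathcal T$ has positive Lebesgue measure, or if $U$ is normal and $\mathcal T$ contains two points, then $g$ is affine.*

We first deduce the theorem from the lemma. Let $\mathcal M_d$ be the set of differences $\mu=G-\tilde G$ of probability measures on $\mathcal X$ whose moments agree up to order $d$. By the Hahn–Banach theorem,
$$
\max_{\mu\in\mathcal M_d}\int h\,d\mu=2E_d(h). \tag{6}
$$

A function that is analytic and bounded by $A$ inside the Bernstein ellipse of $\mathcal X$ with parameter $\rho\ge2$ satisfies $E_d\le2A\rho^{-d}$ (Trefethen, 2013, Theorem 8.2). Applying this to $x\mapsto f_U(w-x)$ gives $\|\mu*f_U\|_\infty\le C_\rho\rho^{-d}$ for every $\rho\ge2$ and $\mu\in\mathcal M_d$, where we take $C_\rho\ge1$. Split the $L^1$ norm at $|w|=\rho^{d/2}$ and use Markov's inequality in the tails. This yields
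$$
\mathcal H^2(G,\tilde G)\le\|\mu*f_U\|_1\le CC_\rho\,\rho^{-d/2}.
$$

Since $\rho$ is arbitrary, there are integers $n_d$ with $(\log n_d)/d\to\infty$ such that $\mathcal H^2(G,\tilde G)\le1/n_d$ throughout $\mathcal M_d$. For normal errors, $C_\rho\le Ce^{C\rho^2}$. Taking $\rho=d^{1/2}$ shows that we may then use $n_d=\lfloor d^{d/5}\rfloor$ for large $d$.

By (6) and Proposition 1, $R_{n_d}\ge c\,\mathcal E_d(t)$. If $t\notin\mathcal T$, the right side exceeds $e^{-Cd}$ for infinitely many $d$. Both parts of the theorem now follow from Lemma 1.

*Proof of Lemma 1.* In the first case, Egorov's theorem provides a compact set $\mathcal T_0\subset\mathcal T$ of positive measure on which $\mathcal E_d\le\epsilon_d$, where $\epsilon_d^{1/d}\to0$. Fix $t\in\mathcal T_0$. In the normal case fix distinct $t,t'\in\mathcal T$.

*Step 1: the function $Q=F_U(t-M)$ extends to an entire function on $\mathbb C^\nu$.*

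Fixing all but one argument of $M$ produces one of the functions $\gamma_y$. Expand $Q$ in products of Chebyshev polynomials, and consider a coefficient whose largest index is $d\ge1$. Subtracting best approximations of degree $d-1$ in the corresponding variable shows that this coefficient is at most $2^\nu\mathcal E_{d-1}(t)$ in absolute value. On any compact subset of $\mathbb C^\nu$, the corresponding product of polynomials is at most $C^d$. The series therefore converges locally uniformly on $\mathbb C^\nu$.

*Step 2: near some point, $f'$ exists and agrees with a function meromorphic on $\mathbb C$.*

Choose an open interval $N\subset\mathcal X$ on which $f_U(t-\cdot)>0$. Since $M$ lies between its smallest and largest arguments, it maps $N^\nu$ into $N$. Hence $M=t-F_U^{-1}(Q)$ is real analytic on $N^\nu$. By symmetry and the identity $M(x,\ldots,x)=x$, its partial derivatives equal $1/\nu$ on the diagonal.

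Fix $x\in N$. As $y$ varies in $N$, the point $\gamma_y(x)$ covers an interval. We can therefore choose $y$ so that the monotone function $f$ is differentiable at $\gamma_y(x)$. The identity $f=\nu f\circ\gamma_y-(\nu-1)f(y)$ then shows that $f$ is differentiable at $x$.

Thus $f$ is differentiable throughout $N$, and we now fix $y\in N$ with $f'(y)>0$. Differentiating $\nu f(M)=\sum_if(x_i)$ gives
$$
\nu f'(M)\,\partial_iM=f'(x_i). \tag{7}
$$
Also $\partial_iQ=-f_U(t-M)\,\partial_iM$. For $x$ near $y$, it follows that
$$
f'(x)=\eta(x):=f'(y)\,\frac{\partial_1Q(x,y,\ldots,y)}{\partial_2Q(x,y,\ldots,y)} .
$$
The function $\eta$ is meromorphic on $\mathbb C$, and is finite and nonzero at $y$.

From now on write $\gamma=\gamma_y$ and $h(z)=Q(z,y,\ldots,y)$. The function $h$ is entire, $\gamma$ is analytic near $y$, and $\gamma(y)=y$, $\gamma'(y)=1/\nu$.

*Step 3: $\gamma'$ extends to a function meromorphic on $\mathbb C$.*

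In the normal case, let $\tilde h$ be the entire function corresponding to $t'$. Near $y$,
$$
\frac{h'}{\tilde h'}=\frac{f_U(t-\gamma)}{f_U(t'-\gamma)}=C\exp\Big\{\frac{(t-t')\gamma}{\mathrm{var}(U)}\Big\}.
$$
Logarithmic differentiation proves the claim.

In the other case, take $\mu\in\mathcal M_d$ and put $u(\zeta)=\int F_U\{\zeta-\gamma(x)\}\,d\mu(x)$. This function is entire. It is bounded on a fixed open rectangle containing $\mathcal T_0$, uniformly in $d$ and $\mu$, and $|u|\le2\epsilon_d$ on $\mathcal T_0$.

A compact subset of the real line with positive length is nonpolar. Its harmonic measure, relative to the rectangle with the set removed, is therefore at least some $a>0$ on a fixed contour surrounding it. The two-constants theorem (Ransford, 1995, §4.3) gives $|u|\le C\epsilon_d^a$ on this contour, and Cauchy's formula gives $|u'(t)|\le C\epsilon_d^a$.

By (6), $E_d\{f_U(t-\gamma)\}\le C\epsilon_d^a$. As in Step 1, $f_U(t-\gamma)$ extends to an entire function, which is nonzero at $y$. Hence $\gamma'=-h'/f_U(t-\gamma)$ is meromorphic.

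*Step 4: $\gamma$ extends to an entire function.*

By integration, $\gamma$ continues along every path that avoids the poles of $\gamma'$, and the identity $F_U(t-\gamma)=h$ persists. Two branches differ by a constant. Since $\gamma$ is not constant, this constant is a period of $F_U$.

A nonzero real period is impossible because $F_U$ is strictly increasing. A nonreal period is also impossible: $F_U$ is bounded on strips, so it would be bounded on $\mathbb C$ and hence constant. Thus $\gamma$ is single valued and meromorphic.

If $\gamma$ had a pole, it would map a small punctured disc around the pole onto a set containing a neighbourhood of infinity. Since $h$ is bounded on the disc, $F_U$ would again be bounded on $\mathbb C$. So $\gamma$ is entire.

*Step 5: $g$ is affine.*

By (7) and analytic continuation,
$$
\nu\,\eta\{\gamma(z)\}\,\gamma'(z)=\eta(z)\qquad(z\in\mathbb C). \tag{8}
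$$
Suppose that $\gamma$ is not affine. For an entire function that is not affine, the Julia set is nonempty and perfect, and is the closure of the repelling periodic points (Baker, 1968; Bergweiler, 1993). These points therefore have a finite accumulation point.

Let $z_0$ be one of them, with period $k$ and multiplier $\lambda=(\gamma^{\circ k})'(z_0)$, so that $|\lambda|>1$. Write $\eta(z)\sim A(z-z_0)^j$, with $A\ne0$ and $j$ an integer. Iterating (8) $k$ times and comparing leading terms gives
$$
\nu^k\lambda^{j+1}=1 .
$$
This forces $j\le-2$. Every repelling periodic point is therefore a pole of $\eta$, which is impossible because poles are isolated.

Hence $\gamma(z)=y+(z-y)/\nu$, and (8) becomes $\eta\circ\gamma=\eta$. Iteration gives $\eta\equiv\eta(y)$. So $f$ is affine near $y$, and $M$ equals the arithmetic mean $\bar x$ near $(y,\ldots,y)$. The entire functions $Q$ and $F_U(t-\bar x)$ then coincide. As $F_U$ is strictly increasing, $M=\bar x$ on all of $\mathcal X^\nu$. The continuous function $f$ thus satisfies Jensen's equation and is affine. ∎

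*Proof of Remark 2.* Suppose that $k$ bounded derivatives are required. Compute $\Omega_n$ on a compact interval in the interior of $\mathcal I$ on which $g$ is not affine. In Appendix A·1, replace $\delta_{b_\pm}$ by fixed, stochastically ordered smooth densities with $s_\nu-s_0>2\kappa$. Convolve $G$, $\tilde G$ and $\delta_y$, on the scale of the readings, with a smooth compactly supported density of width $w=c_1\Omega_n$.

Convolution commutes with the addition of errors, so it does not increase $\mathcal H$. It changes $\Lambda$ by $O(w)$, which preserves (5), with a smaller constant, when $c_1$ is small. The derivative bounds hold if we take $\lambda=cw^{k+1}$. Therefore $R_n\ge c\,\Omega_n^{1+\nu(k+1)}$, and a fixed power does not affect either conclusion of Theorem 2. ∎

### A·4. *Proof of Theorem 3*

Put
$$
a=\pi/\sigma,\qquad T=(\log n)^{1/2},\qquad\rho(z)=\tfrac12z^2-\tfrac12(z-a)_+^2,
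$$
so that $r_n(\sigma)=e^{-\rho(T)}$. Rescale concentrations so that $\nu e^t=1$, and let $V=e^{-U}$. With $x=\log b$ and $s=(\nu-1)y$, we have $h_y(x)=\mathrm{pr}(V\ge e^x+s)$. All constants below are absolute until Proposition 1 is applied.

*Upper bound.* Let $u=-h_y'$. This is the subprobability density $u(x)=e^xf_V(s+e^x)$, where $f_V(\zeta)=\zeta^{-1}f_U(\log\zeta)$. It is analytic for $|\mathrm{Im}\,x|<\pi$, and tends to zero at both ends of every closed substrip.

Fix $|\theta|<\pi$. Along the ray $\zeta=s+e^{x+i\theta}$,
$$
|f_V(\zeta)|\,|d\zeta|\le f_U(\log|\zeta|)\,e^{(\arg\zeta)^2/(2\sigma^2)}\big(\,|d\log|\zeta||+|d\arg\zeta|\,\big).
$$
On this ray $|\zeta|$ has at most two monotone pieces, and $\arg\zeta$ moves monotonically from $0$ to $\theta$. Also $\int_0^ze^{w^2/2}dw\le\min(z,2/z)\,e^{z^2/2}$. Therefore
$$
\int|u(x+i\theta)|\,dx\le3e^{\theta^2/(2\sigma^2)} .
$$
Shifting the contour in the Fourier integral and optimising over $\theta$ gives $|\hat u(\xi)|\le3e^{-\rho(\sigma|\xi|)}$, uniformly in $y$.

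Divide $x$ and the readings by $\sigma$. The errors become standard normal, and the rescaled density satisfies $|\hat u(\xi)|\le3e^{-\rho(|\xi|)}$. Fix a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $k$ have Fourier transform $\chi(\xi)e^{\xi^2/2}$. Take $\hat\ell(y)$ to be the sample mean of
$$
\psi_y(w)=\int_w^\infty(u*k)(z)\,dz-\frac1{2\pi}\int_{-T}^Te^{i\xi w}\,\frac{\hat u(\xi)\{1-\chi(\xi)\}e^{\xi^2/2}}{i\xi}\,d\xi .
$$
If the second integral were taken over the whole line after forming expectations, we would recover $h_y(x)$ exactly. The bias is thus at most $C\int_T^\infty e^{-\rho(\xi)}\xi^{-1}d\xi\le Ce^{-\rho(T)}$, since $\rho'\ge1$ on $[1,\infty)$.

The first term of $\psi_y$ has total variation at most $\|k\|_1$. Its stochastic error, uniformly in $y$, is bounded by $\|k\|_1$ times the Kolmogorov distance between the empirical and true distributions of the readings. That distance has expectation at most $Cn^{-1/2}$.

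For the second term, $E|\hat\phi_W-\phi_W|\le n^{-1/2}$ bounds the expected supremum of the stochastic error by
$$
Cn^{-1/2}\int_1^Te^{(\xi-a)_+^2/2}\,\frac{d\xi}{\xi}\le Cr_n(\sigma)\log T .
$$
Hence $e_n\le Cr_n(\sigma)\log\log n$.

*Lower bound.* Choose $y$ and two concentrations at which $h_y$ differs by at least $1/2$, and give them weights $1/2\pm n^{-1/2}/4$. Interchanging the weights shows that $\Omega_n\ge n^{-1/2}/4$. This suffices if $T\le a$, or if $T$ is below any fixed constant. Assume from now on that $T>a$ and that $T$ is large.

Return to the unscaled variable $x=\log b$, and put
$$
S=T+\sigma,\qquad\omega=S/\sigma,\qquad\omega_0=\pi/\sigma^2,\qquad\delta=1/(2S^2).
$$
Then $\omega_0\ge1$, $\omega-\omega_0\ge1$ and $\omega\le S^2$.

Write $h(x,v)=\mathrm{pr}(V\ge e^x+e^v)$, $z_1=\delta+i\omega$ and $z_2=\delta-i(\omega-\omega_0)$. Dirichlet's integral gives
$$
I:=\iint e^{z_1x+z_2v}h(x,v)\,dx\,dv=\frac{\Gamma(z_1)\Gamma(z_2)}{\Gamma(z_1+z_2+1)}\,e^{\sigma^2(z_1+z_2)^2/2}.
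$$
By Stirling's formula, and because $\rho(S)=aS-a^2/2=\rho(T)+\pi$,
$$
|I|\ge c\,\omega^{-5/2}e^{-\pi(\omega-\omega_0)-\sigma^2\omega_0^2/2}=c\,\omega^{-5/2}e^{-\rho(S)}\ge cS^{-5}r_n(\sigma). \tag{9}
$$

Let $\varphi$ be the $N(0,\sigma^2S^2)$ density, and define
$$
D(x_0,v)=\int h(x,v)\,e^{i\omega x}\varphi(x-x_0)\,dx,\qquad\Delta=\sup_{x_0,v}|D(x_0,v)| .
$$
Fubini's theorem gives
$$
\iint D(x_0,v)\,e^{\delta x_0+z_2v}\,dx_0\,dv=e^{\delta^2\sigma^2S^2/2}\,I .
$$
Since $h(x,v)\le\mathrm{pr}\{-U\ge\max(x,v)\}$ and $\sigma^2(1+S^2)\le2S^2$, normal tail bounds give
$$
|D(x_0,v)|\le\exp[-\{(x_0)_+^2+v_+^2\}/(8S^2)] .
$$
Bound $|D|$ by $\Delta^{1-\theta}$ times the $\theta$th power of this expression, with $\theta=S^{-2}$. Then
$$
|I|\le\Delta^{1-\theta}\Big(\int e^{\delta x-\delta^2x_+^2/2}\,dx\Big)^2\le CS^4\Delta^{1-\theta}.
$$
By (9), $\Delta^{1-\theta}\ge cS^{-9}r_n(\sigma)$. The right side is at least $e^{-CS^2}$, so its $\theta/(1-\theta)$th power is bounded below. Hence
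$$
\Delta\ge cS^{-9}r_n(\sigma). \tag{10}
$$

Choose $x_0$, $v$ and a phase $\alpha$ with $\mathrm{Re}\{e^{i\alpha}D(x_0,v)\}\ge\Delta/2$. Put $c_0=\int\cos(\omega x+\alpha)\varphi(x-x_0)\,dx$, so that $|c_0|\le e^{-S^4/2}$. Let $G$ and $\tilde G$ be the distributions under which $\log B$ has the densities
$$
\varphi(x-x_0)\big[1\pm\{\cos(\omega x+\alpha)-c_0\}/8\big].
$$
At $y=e^v/(\nu-1)$, for large $T$, (10) gives
$$
\ell_G(y)-\ell_{\tilde G}(y)\ge(\Delta/2-|c_0|)/4\ge cS^{-9}r_n(\sigma).
$$

It remains to compare the readings. Under the unperturbed density $\varphi(\cdot-x_0)$, the conditional distribution of $\log B$ given a reading $W$ is normal with variance $\sigma^2S^2/(1+S^2)$. Therefore
$$
|E\{\cos(\omega\log B+\alpha)\mid W\}|\le\exp\Big\{-\frac{S^4}{2(1+S^2)}\Big\}\le e^{1/2}n^{-1/2},
$$
and $|c_0|$ obeys the same bound. The two densities of a reading thus have the form $f_0(1\pm\epsilon)$, where $f_0$ is a density and $\|\epsilon\|_\infty\le e^{1/2}n^{-1/2}/4$. It follows that $\mathcal H^2(G,\tilde G)\le2\|\epsilon\|_\infty^2\le n^{-1}$.

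Hence $\Omega_n\ge c(\log n)^{-9/2}r_n(\sigma)$, and Proposition 1 completes the proof. ∎
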